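# Gaussian Projections are Asymptotically Optimal for Volumes and Distances to Flats in Subpolynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k\ge 3$. Magen proved that $n$ Euclidean points can be mapped into $O(\varepsilon^{-2}k\log n)$ dimensions so that all heights and normalized volumes of simplices with at most $k$ vertices are preserved, from above and below, to within $1+\varepsilon$. We determine to first order the worst-case tradeoff between dimension and distortion for both problems, in every target dimension $k-1\le t\le n^{o(1)}$. The lower bounds hold for arbitrary maps, and match the union bound for a Gaussian matrix in the leading constant. In particular, if $\varepsilon\to0$ and $k,1/\varepsilon\le n^{o(1)}$, the optimal dimension for heights is $(4+o(1))\varepsilon^{-2}k\ln n$. For volumes it is $(8+o(1))\varepsilon^{-2}\ln n$ until $k$ reaches $(16-8\sqrt2)\varepsilon^{-1}\ln n$, and we find it beyond that point too. For fixed $k$ and $t$ the optimal distortion of heights is $n^{k/(t-k+2)}$, up to a factor $O(\sqrt{\log n})$. For distances to lines in the plane it is $\Theta(n^3)$.

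## 1 Introduction

A random projection reduces dimension without looking at the data, and it is natural to ask how much is gained by looking. For pairwise distances, Johnson and Lindenstrauss [JL84] obtain distortion $1+\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions. The best possible dimension is now known up to a constant factor, by the lower bounds of [LN17,AK17] and the upper bound of [Jai26]. In a fixed dimension $t$, Matoušek [Mat90] gave an upper bound of about $n^{2/t}$ on the distortion, and a lower bound of $\Omega(n^{1/\lfloor (t+1)/2\rfloor})$. See [Nao18] for a survey.

Magen [Mag02] asked for more than distances. He showed that $70\varepsilon^{-2}k(\ln n+O(\log k))$ dimensions suffice to preserve the distance of every point from the affine hull of any $k-1$ or fewer others. We call these distances *heights*. It follows that a set of $s\le k$ points keeps its volume to within $(1+\varepsilon)^{s-1}$. For volumes alone, Magen and Zouzias [MZ08] lowered the dimension to $O(k/\varepsilon+\varepsilon^{-2}\log n)$, and Zouzias [Zou10] obtained distortion $n^{2/t+o(1)}$ for $k\le t/2$ in fixed dimension $t$.

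The lower bounds for distances apply to these problems, but they do not grow with $k$. Other related bounds restrict the embedding. Those of Dmitriyuk and Gordon [DG09] concern linear maps on families of subspaces, up to constant factors. The sharp constant of Burr, Gao and Knoll [BGK18] concerns random linear maps chosen independently of the data.

*Our Result:* Let $k\ge3$ and $k-1\le t\le n^{o(1)}$. We find the logarithm of the least distortion achievable for all $n$-point sets in $\mathbb R^t$, to within a factor $1+o(1)$, both for heights and for volumes. The embedding may be nonlinear and may depend on the set.

For heights the answer has a closed form. If $k\le n^{o(1)}$ and $1+n^{-o(1)}\le D\le n^{o(1)}$, the least dimension that guarantees distortion $D$ is
$$(1+o(1))\,\frac{k\ln n}{\psi(D)},\qquad\text{where}\quad \psi(D)=\frac{x-1-\ln x}{2},\quad x=\frac{2\ln D}{D^2-1}.$$
Since $\psi(1+\varepsilon)\sim\varepsilon^2/4$, Magen's constant $70$ can asymptotically be replaced by $4$, and by nothing smaller. For fixed $k$ and $t$ we also give explicit examples that require distortion $\Omega(n^{k/(t-k+2)})$.

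The proof rests on three observations. First, a map that preserves areas to within any factor keeps collinear points collinear. By adding vanishing points to a set we can therefore force the map to be linear. Second, a sum of $k$ vectors can be made to appear as a height of a long, flat simplex. Third, the $k$-fold sums of a Gaussian sample are likely to hit any given set whose measure is somewhat above the reciprocal of their number. Together these show that the union bound over $n^k$ heights loses almost nothing.

*Applications.* In Section 5 we evaluate the formula for volumes in three ranges. For small $\varepsilon$ we get the leading constants in the bound of [MZ08]. In fixed dimension we show that Zouzias's exponent $2/t$ is the right one precisely when $k\le t/2+1$, for odd as well as even $t$. Finally, for $\ln n\ll k\le n^{o(1)}$ and a constant distortion $D>\sqrt e$, the optimal dimension is $k+(1+o(1))\ln n/(\ln D-\frac12)$.

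## 2 Preliminaries and Notation

As in [Mag02], $\mathrm{ad}(x,S)$ is the distance from $x$ to the affine hull of $S$, and $\mathrm{Vol}(S)$ is the $(|S|-1)$-dimensional volume of the convex hull of $S$. We write $\det(z)$ for the $p$-dimensional volume of the parallelotope spanned by $z=(z_1,\dots,z_p)$. Throughout,
$$3\le k\le t+1,\qquad m=t-k+2,\qquad L=\ln n,\qquad \xi=1/t,$$
and $n\to\infty$. The parameters $k$ and $t$ may depend on $n$.

A map $f:X\to\mathbb R^t$ is a *$D$-embedding for heights* if
$$\mathrm{ad}(x,S)/D\le \mathrm{ad}(f(x),f(S))\le \mathrm{ad}(x,S)$$
for all $x\in X$ and all affinely independent $S\subseteq X$ with $1\le|S|<k$. The same inequalities then hold for dependent $S$. It is a *$D$-embedding for volumes* if
$$\mathrm{Vol}(S)/D^{|S|-1}\le\mathrm{Vol}(f(S))\le\mathrm{Vol}(S)\qquad(2\le|S|\le k).$$
The first property implies the second, since a volume is a product of heights divided by a factorial. Let $D_{\rm ad}(n,k,t)$ and $D_{\rm vol}(n,k,t)$ be the infima of those $D$ for which every Euclidean set of at most $n$ points has such an embedding.

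Put $I(x)=(x-1-\ln x)/2$. For $r>0$ let $x_-(r)<1<x_+(r)$ be the solutions of $I(x)=r$, and let
$$\Psi(r)=\tfrac12\ln\frac{x_+(r)}{x_-(r)}.$$
Then $\Psi(r)=\ln D$ exactly when $r=\psi(D)$. Elementary estimates give
$$x_+(r)\le4r+2,\qquad e^{-2r-1}\le x_-(r)\le e^{-2\sqrt r}.\tag{1}$$
Also $\pm\ln x_\pm(r)\sim2\sqrt r$ as $r\to0$, and $\Psi(r)\sim r$ as $r\to\infty$. We will use the standard inequality $\ln a-1/a\le\Gamma'(a)/\Gamma(a)\le\ln a$.

**Lemma 1.** *For an integer $d\ge1$, both $\mathrm{Prob}(\chi^2_d\le d\,x_-(r))$ and $\mathrm{Prob}(\chi^2_d\ge d\,x_+(r))$ lie between $e^{-dr}/(60d(r+1))$ and $e^{-dr}$.*

*Proof.* The upper bounds are Chernoff's. The density of $\ln(\chi_d^2/d)$ at $u$ is $c_de^{-dI(e^u)}$, where $c_d=(d/2e)^{d/2}/\Gamma(d/2)$ increases with $d$ and $c_1>1/5$. Within distance $1/(4d(r+1))$ of $\ln x_\pm(r)$, the derivative of $dI(e^u)$ is at most $d(4r+2)$ in absolute value. The density there is thus at least $e^{-dr-1}/5$. ∎

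For volumes we need negative moments. For $0\le\theta<d\le t$ let
$$\lambda_d(\theta)=\ln \mathbb E\,(\chi_d^2/t)^{-\theta/2}=\frac\theta2\ln\frac t2+\ln\frac{\Gamma((d-\theta)/2)}{\Gamma(d/2)}.$$
This function is nonnegative, decreases with $d$, and satisfies
$$0\le\lambda_d'(\theta)-\frac12\ln\frac t{d-\theta}\le\frac1{d-\theta},\qquad 
\lambda_d''(\theta)=\sum_{a=0}^\infty\frac1{(d-\theta+2a)^2}\ge\frac1{2t}.\tag{2}$$
For $1\le p\le t$ define
$$G_p(\ell)=\inf_{0<\theta<t-p+1}\frac1\theta\Big(\ell+\frac1p\sum_{d=t-p+1}^t\lambda_d(\theta)\Big),$$
and let
$$\Phi(L)=\tfrac12\ln x_+(2L/t)+\max_{1\le p<k}G_p\big((1+\tfrac1p)L\big).$$

Each function $F$ among $\ln x_+$, $-\ln x_-$, $\Psi$, $G_p$, $\Phi$ is increasing and satisfies
$$F(cy)\ge cF(y)\qquad(0<c\le1).\tag{3}$$
For the first two this follows from the convexity of $I(e^u)$, and for $G_p$ from $\lambda_d\ge0$. By (1) and (2), both $\Psi(kL/m)$ and $\Phi(L)$ are at least $\sqrt{L/t}$. An additive error $O(\xi)$ is therefore negligible next to either of them.

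## 3 Distances to Lines and Areas of Triangles Force Linearity

We begin with what can be learned from triples of points. The *cost* of a set $Z\subset\mathbb Z^N$ is the least length of a sequence that contains $Z$, starts with $0,e_1,\dots,e_N$, and continues with sums or differences of two earlier terms. By binary expansion, $M$ vectors with $B$-bit coordinates have cost $O(MNB)$.

The next proposition uses the classical idea, going back to von Staudt, of encoding addition by incidences.

**Proposition 1.** *Let $N\ge2$ and let $Z\subset\mathbb Z^N$ have cost at most $n/8$. If $D>D_{\rm ad}(n,k,t)$, then some linear map $\mathbb R^N\to\mathbb R^t$ is a $D$-embedding for heights on $Z\cup\{0,e_1,\dots,e_N\}$. The same holds for volumes if $D>D_{\rm vol}(n,k,t)$.*

*Proof.* Take a shortest sequence for $Z$. Each of its steps is a relation among three terms $a,b,a+b$. Whenever $a$ and $b$ are nonzero and parallel, pick a vector $w$ not parallel to them and adjoin $w$, $b+w$ and $a+b+w$. Together with the sequence, this gives a set $Y$ of at most $n/2$ points.

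Let $\phi$ be a linear functional with no zero on $Y\setminus\{0\}$. For small $\sigma>0$ let $X_\sigma$ consist of the points
$$y_\sigma=\frac y{1+\sigma\phi(y)}\quad(y\in Y),\qquad a^*_\sigma=\frac a{\sigma\phi(a)}\quad(a\in Y\setminus\{0\}).$$
If $a\neq0$ and $a,b,a+b\in Y$, then $b_\sigma$, $(a+b)_\sigma$ and $a_\sigma^*$ are collinear, because
$$(1+\sigma\phi(a+b))\,(a+b)_\sigma=(1+\sigma\phi(b))\,b_\sigma+\sigma\phi(a)\,a^*_\sigma .$$

Since $|X_\sigma|\le n$, there is a $D$-embedding $f_\sigma$ of $X_\sigma$ with $f_\sigma(0)=0$. It satisfies $\|x\|/D\le\|f_\sigma(x)\|\le\|x\|$. Along some sequence $\sigma\to0$ we therefore have limits
$$f_\sigma(y_\sigma)\to g(y),\qquad \sigma f_\sigma(a_\sigma^*)\to u(a)\ne0.$$
Volumes are continuous, so $g$ is a $D$-embedding of $Y$ for volumes. In particular, it keeps affinely independent sets of at most $k$ points independent. As $\mathrm{ad}(x,S)$ is continuous at independent $S$, the map $g$ is a $D$-embedding for heights if the $f_\sigma$ are.

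Each $f_\sigma$ preserves zero areas. Hence $f_\sigma((a+b)_\sigma)-f_\sigma(b_\sigma)$ is parallel to $f_\sigma(a^*_\sigma)-f_\sigma(b_\sigma)$, and in the limit $g(a+b)-g(b)$ is a multiple of $u(a)$. Taking $b=0$ shows that $u(a)$ is parallel to $g(a)$.

Now let $a,b$ be linearly independent, with $a,b,a+b\in Y$. Then $g(a+b)-g(a)-g(b)$ is a multiple of $g(a)$, and by symmetry also of $g(b)$. These two vectors are independent, so $g(a+b)=g(a)+g(b)$. For a step with parallel nonzero $a,b$ it follows that
$$g(a+b)+g(w)=g(a+b+w)=g(a)+g(b+w)=g(a)+g(b)+g(w).$$
Steps with $a=0$ or $b=0$ are trivial. Thus $g$ respects every step, and agrees on the sequence with the linear map $e_i\mapsto g(e_i)$. ∎

*Remark 1.* Exact collinearity is only a convenience. The limiting argument above shows that if a set has no $D$-embedding, then neither does any sufficiently small perturbation of it. Our lower bounds therefore hold for sets in general position as well.

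This already determines the exponent in fixed dimension.

**Theorem 1.** *For fixed $k\ge3$ and $t\ge k-1$, with $m=t-k+2$,*
$$D_{\rm ad}(n,k,t)=\Omega(n^{k/m}),\qquad D_{\rm vol}(n,k,t)=\Omega\big(n^{k/((k-1)m)}\big).$$
*Moreover, $D_{\rm ad}(n,k,t)=O(n^{k/m}\sqrt{\log n})$ and $D_{\rm ad}(n,k,k-1)=\Theta(n^k)$. In particular $D_{\rm ad}(n,3,2)=\Theta(n^3)$.*

*Proof.* Every unit vector $y\in\mathbb R^{k-1}$ is parallel to no facet of some simplex with integer vertices $v_1,\dots,v_k$. This means that $y=\sum\alpha_jv_j$ with $\sum\alpha_j=0$ and all $\alpha_j\neq0$. By compactness, a finite family of simplices serves all $y$, with $1/C\le|\alpha_j|\le C$ for a constant $C\ge1$.

For an integer $q$, let $Z\subset\mathbb Z^{t+1}=\mathbb Z^{k-1}\times\mathbb Z^m$ consist of all coordinate permutations of the points $(q^kv,\,q^{j-1}h)$. Here $v$ is a vertex of a simplex in the family, $1\le j\le k$, and $h\in\mathbb Z^m$ has $\|h\|_\infty\le2C^2q$. This is a union of $O(1)$ grids, so its cost is $O(q^m)$. For a suitable $q=\Theta(n^{1/m})$, Proposition 1 reduces the lower bounds to linear embeddings $A$, and these satisfy $\|Ae_i\|\le1$.

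Let $(y,y')$ be a nonzero vector in the kernel of $A$. After permuting coordinates and scaling, $\|y\|=1$ and $\|y'\|_\infty\le1$. Write $y=\sum\alpha_jv_j$ as above. Put $\rho_k=q^ky'$. For $j=k,\dots,1$, let $h_j$ be an integer vector nearest to $\rho_j/(\alpha_jq^{j-1})$, and put $\rho_{j-1}=\rho_j-\alpha_jq^{j-1}h_j$. By induction, $\|\rho_j\|_\infty\le Cq^j$ and $\|h_j\|_\infty\le2C^2q$. The points $x_j=(q^kv_j,q^{j-1}h_j)$ therefore belong to $Z$, and
$$\sum_j\alpha_jAx_j=-A(0,\rho_0).$$
The right side has norm $O(1)$, so the height of $Ax_k$ over the other $Ax_j$ is $O(1)$. The first $k-1$ coordinates show that the original height is $\Omega(q^k)$. This gives $D_{\rm ad}=\Omega(q^k)$. An embedding for volumes does not expand the opposite facet, so also $D_{\rm vol}^{k-1}=\Omega(q^k)$.

The general upper bound follows from (1) and inequality (5), proved in Section 4.1. For $t=k-1$ we remove the logarithm by adapting an argument for plank problems due to Ortega-Moreno [OM21] and Zhao [Zha22].

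For each of the $M=\binom nk$ sets of $k$ points, fix a $t$-dimensional subspace $E$ containing its differences, with an orthonormal basis. Let $P(A)$ be the product of the $M$ signed determinants of $A|_E$. Choose $A$ with orthonormal rows $a_1,\dots,a_t$ so as to maximize $|P(A)|$. The maximum is positive, as a generic $A$ shows.

Suppose that $e\in E$ is a unit vector with $\|Ae\|=\sin\omega_0$, where $0<\omega_0<\pi/2$. After an orthogonal transformation of $\mathbb R^t$ we have $e=a_1\sin\omega_0+b\cos\omega_0$, where $b$ is a unit vector orthogonal to all rows. Replace $a_1$ by $a_1\cos\omega-b\sin\omega$. Then $P$ becomes a trigonometric polynomial in $\omega$ of degree at most $M$, which has maximal modulus at $0$ and vanishes at $\omega_0$. Bernstein's inequality $\|P'\|_\infty\le M\|P\|_\infty$ gives $\omega_0\ge1/M$. So $A$ contracts vectors in each $E$ by at most $2M$, and is a $2M$-embedding for heights. ∎

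## 4 The General Case

The grids of Theorem 1 lose factors that depend on $k$ and $t$. To obtain leading constants we replace them by Gaussian samples, and take a union bound over a net of linear maps, as Larsen and Nelson [LN16] do for distances. The difficulty is that about $n$ points must act like $n^k$ independent tests.

All densities below are relative to the standard Gaussian measure. For a density $F$ on $(\mathbb R^N)^s$ and $J\subseteq\{1,\dots,s\}$, let $F_J$ be its marginal on the vectors indexed by $J$. Call an event *$\kappa$-spread* if it supports a probability density $F$ with $F_J\le\kappa^{|J|}$ for all $J$. This is a continuous version of the notion in [FKNP21], but the second moment method is enough for us.

**Lemma 2.** *Let $\mathcal E\subseteq(\mathbb R^N)^s$ be $\kappa$-spread, and let $Z_1,\dots,Z_s$ be independent samples of $M$ standard Gaussian vectors each. Then $Z_1\times\dots\times Z_s$ misses $\mathcal E$ with probability at most $(1-1/e)^{\lfloor M/\lceil s\kappa\rceil\rfloor}$.*

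*Proof.* By splitting the samples into blocks we may assume $M=\lceil s\kappa\rceil$. Let $W$ be the average of $F$ over the $M^s$ tuples, so that $\mathbb EW=1$. Two tuples that agree exactly on $J$ contribute $\int F_J^2\le\kappa^{|J|}$ to the second moment. Such pairs form at most an $M^{-|J|}$ fraction of all pairs. Hence $\mathbb EW^2\le(1+\kappa/M)^s\le e$, and $\mathrm{Prob}(W>0)\ge1/e$. ∎

We find spread events by truncation. Suppose that a probability measure $Q$ has density $F$, and that $F_J\le\kappa^{|J|}$ for all $J$ at every point of $\mathcal E$. Then the density $F1_{\mathcal E}/Q(\mathcal E)$ shows that
$$\mathcal E\ \text{ is }\ \kappa/Q(\mathcal E)\text{-spread}.\tag{4}$$

**Lemma 3.** *Let $0<\beta\le1$ and let $B\subseteq\mathbb R^N$ have Gaussian measure $\mu\ge\kappa^{-s}$. Then the event $s^{-1/2}(z_1+\dots+z_s)\in B$ is $2(3s)^{1/\beta}\kappa^{1+\beta}$-spread.*

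*Proof.* Let $h=1_B/\mu$, and let $Q$ have density $F=h(s^{-1/2}\sum z_i)$. Define $T_\rho h(x)=\mathbb E\,h(\rho x+\sqrt{1-\rho^2}\,g)$, with $g$ standard Gaussian. If $|J|=j\ge1$ and $\rho^2=j/s$, then $F_J=(T_\rho h)(j^{-1/2}\sum_{i\in J}z_i)$.

Nelson's hypercontractive inequality [Nel73] states that $\|T_\rho h\|_{1+\beta}\le\|h\|_{1+\rho^2\beta}$. The right side is at most $\mu^{-\rho^2\beta}\le\kappa^{j\beta}$. Therefore
$$\mathbb E_QF_J^\beta=\|T_\rho h\|_{1+\beta}^{1+\beta}\le\kappa^{j\beta(1+\beta)}.$$
By Markov's inequality, $F_J$ exceeds $((3s)^{1/\beta}\kappa^{1+\beta})^j$ with $Q$-probability at most $(3s)^{-j}$. The sum of these probabilities over nonempty $J$ is at most $e^{1/3}-1<1/2$. Now apply (4). ∎

The corresponding lemma for volumes is needed only for simplices with many vertices.

**Lemma 4.** *Fix $0<\beta\le1/10$. Suppose that $p\le t$, $p\to\infty$ and $\ln p=o(\ell)$. Then eventually there are a probability measure $Q$ on $(\mathbb R^t)^p$, with density $F$, and an event $\mathcal E$, both invariant under the orthogonal group of $\mathbb R^t$, such that $Q(\mathcal E)\ge c(\beta)>0$ and every $g\in\mathcal E$ satisfies*
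$$\det(g)^{1/p}\le\sqrt t\,e^{-G_p(\ell)},\qquad F_J(g)\le e^{(1+6\beta)\ell|J|}\quad\text{for all }J.$$

*Proof.* Let $d_i=t-i+1$, and let $h_i$ be the distance of $g_i$ from the span of $g_1,\dots,g_{i-1}$. Under the Gaussian measure, $h_i^2$ has law $\chi^2_{d_i}$ and is independent of $g_1,\dots,g_{i-1}$. Put
$$K_d(\theta)=\theta\lambda_d'(\theta)-\lambda_d(\theta)=\int_0^\theta u\lambda_d''(u)\,du.$$
By (2), this increases from $0$ to $\infty$ on $[0,d)$, and decreases with $d$. Choose $\theta<d_p$ with $\sum_iK_{d_i}(\theta)=p\ell$, and let
$$F=\prod_{i=1}^p(h_i/\sqrt t)^{-\theta}e^{-\lambda_{d_i}(\theta)}.$$
This density is proportional to $\det(g)^{-\theta}$, so it is symmetric in the $g_i$. Its marginal on the first $j$ vectors is the product of the first $j$ factors. Also $\mathbb E_Q\ln F=p\ell$. By the definition of $G_p$, the required bound on $\det(g)$ holds whenever $\ln F\ge p\ell$.

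*The full set.* Under $Q$ the $h_i^2$ are independent gamma variables, and their logarithms have log-concave densities. We use three standard facts about such real random variables [LV07]. Independent sums of them have log-concave densities, their tail functions are log-concave, and each side of the mean has probability at least $1/e$.

Thus $T(y)=Q(\ln F\ge y)$ is log-concave, and $1/e\le T(p\ell)\le1-1/e$. Since $Q(F<a)\le a$, we have $T(-p\ell)\to1$, and eventually $T(p\ell)/T(-p\ell)\le0.7$. Log-concavity gives $T((1+2\beta)p\ell)\le0.7^\beta\,T(p\ell)$. Hence
$$Q\big(p\ell\le\ln F\le(1+2\beta)p\ell\big)\ge(1-0.7^\beta)/e.$$

*Proper subsets.* Let $|J|=j$ with $1\le j<p$. Put
$$\Delta=d_j-\theta\ge p-j,\qquad \tau=\beta\min(1,\Delta/\theta),\qquad \theta'=(1+\tau)\theta.$$
For $d\ge d_j$ and $u\le\theta$ we have $d-(1+\tau)u\ge(1-\beta)(d-u)$. The series in (2) then gives
$$K_d(\theta')\le\Big(\frac{1+\beta}{1-\beta}\Big)^2K_d(\theta)\le(1+5\beta)K_d(\theta).$$
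Since $(\lambda_d(u)/u)'=K_d(u)/u^2$, we also have $\lambda_d(\theta')-(1+\tau)\lambda_d(\theta)\le\tau K_d(\theta')$. The numbers $K_{d_i}(\theta)$ increase with $i$, so the first $j$ of them sum to at most $j\ell$. Altogether,
$$\ln\mathbb E_QF_J^\tau=\sum_{i\le j}\big(\lambda_{d_i}(\theta')-(1+\tau)\lambda_{d_i}(\theta)\big)\le\tau(1+5\beta)j\ell .$$
So the bound on $F_J$ fails with $Q$-probability at most $e^{-\beta\tau j\ell}$.

Let $\nu=\min(j,p-j)$. If $\Delta\ge\theta$, then $\tau j\ell\ge\beta\nu\ell$. Otherwise $t<2\theta+p$. Since $K_d(\theta)\ge\theta^2/4t$, we then have $\theta^2\le4\ell(2\theta+p)$, which implies $\theta\le10\ell\sqrt p$. In this case
$$\tau j\ell\ge\beta j(p-j)\ell/\theta\ge\beta\nu\sqrt p/20.$$
As $\binom pj\le p^\nu$, the total failure probability is at most
$$2\sum_{\nu\ge1}\Big(p\,e^{-\beta^2\min(\ell,\sqrt p/20)}\Big)^\nu=o(1).$$
Take $\mathcal E$ to be the event that $p\ell\le\ln F\le(1+2\beta)p\ell$ and no proper subset fails. ∎

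We now collect tests for all linear maps in a single set. For a matrix $A$ with $N$ columns put $\bar A=\|A\|_F/\sqrt N$, where $\|\cdot\|_F$ is the Frobenius norm.

**Proposition 2.** *Fix $0<\eta<1$, put $\ell=(1-\eta)L$, and let $t\le n^{o(1)}$. For large $n$ there are $N\le n^{o(1)}$ and a set $Z\subset\mathbb Z^N$ of at most $n^{1-\eta/3}$ vectors, of norm at most $n^{O(t)}$, with the following property.*

*(a) For $1\le d\le t$, $2\le s\le t+1$ and every linear $A:\mathbb R^N\to\mathbb R^d$, there are nonzero vectors $w_+,w_-$, each a sum of $s$ elements of $Z$ (repetitions allowed), with*
$$\frac{\|Aw_+\|}{\|w_+\|}\ge e^{-2\xi}\bar A\sqrt{x_+(s\ell/d)},\qquad \frac{\|Aw_-\|}{\|w_-\|}\le e^{2\xi}\bar A\sqrt{x_-(s\ell/d)}.$$

*If a sequence $p=p(n)\le t$ tending to infinity is given, we may also require the following.*

*(b) For every linear $A:\mathbb R^N\to\mathbb R^t$ there is a linearly independent tuple $z\in Z^p$ with*
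$$(\det(Az)/\det(z))^{1/p}\le e^{2\xi}\bar A\,e^{-G_p(\ell)}.$$

*Proof.* Let $N=\lceil16t^4L\rceil$ and $\beta=\eta/30$. We may assume $\bar A=1$. We first fix $A$, and show that each inequality, with $\xi$ in place of $2\xi$, holds on an $n^{1-3\eta/4}$-spread event. Write $A=\Sigma P$, where $\Sigma$ is square and $P$ has orthonormal rows.

For (a), let $w$ be standard Gaussian in $\mathbb R^N$. Then $\|Aw\|^2=\|Pw\|^2\|\Sigma\omega\|^2$, where $\|Pw\|^2$ has law $\chi_d^2$ and $\omega$ is an independent uniform unit vector. The variable $\|\Sigma\omega\|^2$ has mean $N/d$ and lies in $[0,N]$. So each of the events $\|\Sigma\omega\|^2\le e^\xi N/d$ and $\|\Sigma\omega\|^2\ge e^{-\xi}N/d$ has probability at least $\xi/2d$. Moreover, $e^{-\xi}\le\|w\|^2/N\le e^\xi$ except with probability $2e^{-N\xi^2/8}\le2n^{-2t}$.

By Lemma 1, each of the two inequalities therefore holds, together with $\|w\|\ge1$, on a set of measure at least $n^{-o(1)}e^{-s\ell}$. Lemma 3 gives the asserted spread.

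For (b), give $z\in(\mathbb R^N)^p$ the density $F(Pz)$ from Lemma 4, and condition on $g=Pz\in\mathcal E$. By invariance, the span of $g$ is uniformly distributed. If $U$ is an orthonormal basis of it, the arithmetic-geometric mean inequality gives
$$(\det(\Sigma g)/\det(g))^{2/p}\le\|\Sigma U\|_F^2/p.$$
The right side has mean $N/t$, so it is at most $e^\xi N/t$ with probability at least $\xi/2$.

The components of the $z_i$ in $\ker P$ are standard Gaussian and independent of $g$. Their Gram matrix differs from $(N-t)$ times the identity by a matrix of expected squared Frobenius norm $p(p+1)(N-t)$. With probability at least $1/2$, all its eigenvalues are thus at least $N-t-2t\sqrt N\ge e^{-\xi}N$. Orthogonal projection does not increase volume, so in that case $\det(z)^{2/p}\ge e^{-\xi}N$. The inequality in (b) holds on the intersection of these events, and (4) gives the asserted spread.

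Now take $t+1$ independent Gaussian samples of size $\lceil n^{1-\eta/2}\rceil$. With high probability all their coordinates are at most $n$ in absolute value. Let $\delta=n^{-Ct}$ for a large integer constant $C$. For each $d$ take an entrywise $\delta$-net of the matrices with $\bar A=1$. These nets have $\exp(n^{o(1)})$ members in total. By Lemma 2, each of the events above is missed with probability at most $\exp(-n^{\eta/4-o(1)})$. So some choice of samples hits all the events, for all $s$ and all matrices in the nets.

Round the samples to $\delta\mathbb Z^N$, and replace a net matrix by any matrix that it approximates. The quantities $\|Aw\|^2$, $\|w\|^2$, $\det(Az)^2$ and $\det(z)^2$ are polynomials of degree at most $4t$ in the entries, and they change by at most $\delta n^{O(t)}$. On the other hand, $\|w\|\ge1$ and $\det(z)\ge1$ on our events. The thresholds $x_-(s\ell/d)$ and $e^{-pG_p(\ell)}$ are at least $n^{-O(t)}$, by (1) and by taking $\theta=1/2$ in the definition of $G_p$. For large $C$, the changes therefore cost at most another factor $e^\xi$. Let $Z$ be the union of the rounded samples, divided by $\delta$. ∎

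### 4.1 The Main Theorem

**Theorem 2.** *Let $k\ge3$ and $k-1\le t\le n^{o(1)}$. Then*
$$\ln D_{\rm ad}(n,k,t)=(1+o(1))\,\Psi\Big(\frac{k\ln n}{t-k+2}\Big),\qquad \ln D_{\rm vol}(n,k,t)=(1+o(1))\,\Phi(\ln n).$$
*In both cases a scaled Gaussian matrix attains the upper bound with positive probability.*

*Proof. Upper bound for heights.* A standard Gaussian matrix multiplies the square of a height of a simplex with $s$ vertices by a $\chi^2_{m+k-s}$ variable. Zero heights remain zero. Let $r=\ln(4n^k)/m$ and $x_\pm=x_\pm(r)$.

The multiplier is below $mx_-$ with probability at most $e^{-mr}$. By Chernoff's bound with parameter $(1-1/x_+)/2$, it is above $mx_+$ with probability at most $e^{-mr}x_+^{(k-s)/2}$. For large $n$, (1) gives $x_+\le n^2$. There are at most $n^s/(s-1)!$ heights for each $s$, so the total failure probability is at most $(e-1)/2<1$. After scaling we obtain
$$\ln D_{\rm ad}(n,k,t)\le\Psi\big(\ln(4n^k)/m\big).\tag{5}$$
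By (3), this is the asserted upper bound.

*Lower bound for heights.* Fix $\eta$ and take $Z$ from Proposition 2. Let $D=e^\xi D_{\rm ad}$, so that $D\le n^{O(t)}$ by (1) and (5). We work in $\mathbb R^N\oplus E$, where $E=\mathbb R^{k-2}$ has standard basis $b_1,\dots,b_{k-2}$. Put $b_{k-1}=-(b_1+\dots+b_{k-2})$. For $R=n^{C't}$, with $C'$ a large integer constant, consider
$$X=Z\cup\bigcup_{i<k}\big(Rb_i-(k-1)Z\big).$$
Its cost is at most $n^{1-\eta/3+o(1)}$. Proposition 1 gives a linear $D$-embedding $A$ of $X$, the origin and the basis vectors. The heights among the origin and the basis vectors show that
$$\|A\|\le\sqrt{N+k},\qquad\|Ay\|\ge\|y\|_\infty/D\quad(y\in E).\tag{6}$$
In particular $(AE)^\perp$ has dimension $m$. Let $A_0$ be the restriction of $A$ to $\mathbb R^N$, followed by the orthogonal projection onto $(AE)^\perp$.

Let $w=z_1+\dots+z_k\ne0$ with $z_i\in Z$. The set $S=\{Rb_i-(k-1)z_i:i<k\}$ is affinely independent, and $z_k$ minus the centroid of $S$ equals $w$. If $E'$ is the span of the differences of $S$, then
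$$\mathrm{ad}(z_k,S)=\mathrm{dist}(w,E'),\qquad \mathrm{ad}(Az_k,AS)=\mathrm{dist}(Aw,AE').$$
Each $y\in E$ can be written uniquely as $\sum_{i<k}c_ib_i$ with $\sum c_i=0$, and then $|c_i|\le2\|y\|$. Thus $E'=\{y+Ty:y\in E\}$, where $Ty=-(k-1)\sum c_iz_i/R$. By (6),
$$\|Ty\|\le\gamma\|y\|,\qquad\|ATy\|\le\gamma\|Ay\|,\qquad\text{with }\gamma=n^{O(t)}/R\le1/2.$$
The point of a subspace nearest to a vector $v$ has norm at most $\|v\|$. Consequently the distances of $v$ from $E$ and from $E'$ differ by at most $2\gamma\|v\|$, and the same holds for $AE$ and $AE'$. This gives
$$\big|\mathrm{ad}(z_k,S)-\|w\|\big|\le2\gamma\|w\|,\qquad \big|\mathrm{ad}(Az_k,AS)-\|A_0w\|\big|\le2\gamma\|A\|\,\|w\|.$$
For large $C'$ we conclude that every such $w$ satisfies
$$e^{-\xi}/D\le\|A_0w\|/\|w\|\le e^\xi .$$
In particular $A_0\neq0$. Apply Proposition 2(a) to $A_0$, with $d=m$ and $s=k$, and divide the two ratios. By (3),
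$$\ln D_{\rm ad}\ge\Psi(k\ell/m)-7\xi\ge(1-\eta)\Psi(kL/m)-7\xi.$$
Since $\eta$ is arbitrary, the first formula follows.

*Upper bound for volumes.* As observed in [MZ08], a Gaussian matrix multiplies the squared volume of a $p$-dimensional simplex by a product $W$ of independent variables $\chi_t^2,\dots,\chi^2_{t-p+1}$. Put $L'=L+1$.

By the arithmetic-geometric mean inequality, $W^{1/p}$ is stochastically dominated by $\chi^2_{pt}/p$. So it exceeds $t\,x_+(2L'/t)$ with probability at most $e^{-2pL'}\le e^{-(p+1)L'}$. By Markov's inequality for $W^{-\theta/2}$, it is less than $t\exp(-2G_p((1+1/p)L'))$ with probability at most $e^{-(p+1)L'}$. Since $2\sum_{s\ge2}\binom nse^{-sL'}<1$, we get $\ln D_{\rm vol}\le\Phi(L+1)\le(1+1/L)\Phi(L)$.

*Lower bound for volumes.* Let $p$ attain the maximum in $\Phi(L)$. Passing to subsequences, we may assume that each of $p$ and $t$ is constant or tends to infinity. Fix $\eta$, take $Z$ from Proposition 2, and let $D=e^\xi D_{\rm vol}$. Proposition 1 gives a linear $D$-embedding $A$ of $Z\cup(-Z)\cup\{0\}$. A sum of two elements of $Z$ is a difference of two points of this set. Proposition 2(a), with $s=2$ and $d=t$, therefore gives
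$$\bar A\sqrt{x_+(2\ell/t)}\le e^{2\xi},\qquad\ln D\ge\Psi(2\ell/t)-4\xi.\tag{7}$$

*Case 1: $p\to\infty$.* Apply the embedding to the simplex $\{0,z_1,\dots,z_p\}$ given by Proposition 2(b). With (7) and (3) we get
$$\ln D\ge\tfrac12\ln x_+(2\ell/t)+G_p(\ell)-4\xi\ge(1-\eta)\tfrac p{p+1}\Phi(L)-4\xi.$$

*Case 2: $p$ is constant and $t\to\infty$.* Put $d=t-p+1$, $x=x_-(2L/d)$ and $\theta=d(1-x)$. Integrating the upper bound on $\lambda_d'$ in (2) gives
$$\lambda_d(\theta)\le\frac\theta2\ln\frac t{dx}-dI(x)+\ln\frac1x.$$
Here $dI(x)=2L$, and $\ln(1/x)/(1-x)\le1+\ln(1/x)$. Hence
$$G_p\big((1+\tfrac1p)L\big)\le\frac{2L+\lambda_d(\theta)}\theta\le\Big(\frac12+\frac1d\Big)\ln\frac1x+O(\xi).$$
As $d/t\to1$, (3) yields $\Phi(L)\le(1+o(1))\Psi(2L/t)$. Now (7) gives $\ln D\ge(1-\eta-o(1))\Phi(L)$.

*Case 3: $p$ and $t$ are constant.* Then $\Phi(L)\sim\frac{(p+1)L}{p(t-p+1)}$. For $p=1$ the bound follows from (7), since $\Psi(r)\sim r$. For $p\ge2$ it follows from Theorem 1 with $p+1$ in place of $k$.

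Letting $\eta\to0$ completes the proof. ∎

*Remark 2.* Proposition 1 uses the upper bound on areas. We therefore make no claim for distances alone ($k=2$), or for embeddings that may expand volumes freely. We also leave open the leading constant when $t$ is a fixed power of $n$.

## 5 Applications

### 5.1 The Dimension Needed for Distances to Flats

**Corollary 1.** *Let $3\le k\le n^{o(1)}$ and $1+n^{-o(1)}\le D\le n^{o(1)}$. The least dimension in which every $n$-point Euclidean set has a $D$-embedding for heights is $(1+o(1))\,k\ln n/\psi(D)$. If $D=1+\varepsilon$ and $\varepsilon\to0$, this equals $(4+o(1))\,\varepsilon^{-2}k\ln n$.*

*Proof.* Fix $c>0$ with $c\neq1$, and let $t=\lceil ckL/\psi(D)\rceil$. Then $t\le n^{o(1)}$ and $k=o(t)$, so Theorem 2 gives $\ln D_{\rm ad}\sim\Psi(\psi(D)/c)$. The function $\Psi$ is continuous and strictly increasing, and is asymptotic to $2\sqrt r$ at $0$ and to $r$ at infinity. Hence $\Psi(r/c)/\Psi(r)$ is bounded away from $1$, uniformly in $r$. For large $n$, dimension $t$ thus suffices if $c>1$ and fails if $c<1$. ∎

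### 5.2 The Dimension Needed for Volumes

**Corollary 2.** *Let $3\le k\le n^{o(1)}$, and let $t^*(D)$ be the least dimension in which every $n$-point Euclidean set has a $D$-embedding for volumes.*

1. *If $\varepsilon\to0$ and $\varepsilon\ge n^{-o(1)}$, then with $\alpha=1+\sqrt2$,*
$$t^*(1+\varepsilon)=\frac{1+o(1)}{\varepsilon^2}\max\Big\{8\ln n,\ \tfrac14\big(\alpha\sqrt{\ln n}+\sqrt{\alpha^2\ln n+\varepsilon k}\,\big)^2\Big\}.$$
*The two terms are equal at $k=(16-8\sqrt2)\varepsilon^{-1}\ln n$.*

2. *For fixed $k$ and $t\ge k-1$, we have $D_{\rm vol}(n,k,t)=n^{a+o(1)}$, where*
$$a=\max\Big\{\frac2t,\ \frac k{(k-1)(t-k+2)}\Big\}.$$
*Here $a=2/t$ if and only if $k\le t/2+1$.*

3. *If $k/\ln n\to\infty$ and $D>\sqrt e$ is fixed, then*
$$t^*(D)=k+(1+o(1))\frac{\ln n}{\ln D-1/2}.$$

*Proof.* For the first part, suppose that $p=o(t)$ and $L=o(t)$, and let $L\le\ell\le2L$. By (2), the average of $\lambda_d'(0)$ over $t-p<d\le t$ is $(1+o(1))p/4t+O(\xi)$. Also $\lambda_d''(\theta)\ge1/2t$, with asymptotic equality when $\theta=o(t)$. The infimum in $G_p$ is therefore asymptotically attained at $\theta=2\sqrt{\ell t}$, and
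$$G_p(\ell)\sim\frac p{4t}+\sqrt{\ell/t}.\tag{8}$$
For $\ell=(1+1/p)L$ the right side is convex in $p$, so its maximum is at $p=1$ or $p=k-1$. For bounded $k$ it is eventually at $p=1$. Thus, when $k$ and $L$ are $o(t)$,
$$\Phi(L)\sim\sqrt{2L/t}+\max\Big\{\sqrt{2L/t},\ \frac k{4t}+\sqrt{L/t}\Big\}.$$
The right side equals $\varepsilon$ at the stated dimension. It drops by a factor of at least $\sqrt c$ when $t$ is multiplied by $c>1$, so Theorem 2 gives the first part.

For the second part, Theorem 2 gives $1/a=\min_{1\le p<k}p(t-p+1)/(p+1)$. This expression is strictly concave in $p$, and takes the value $t/2$ at $p=1$ and at $p=t/2$.

For the third part, let $m=\Theta(L)$, so that $t\sim k$ and $x_+(2L/t)\to1$. By (2), $\lambda_d(\theta)\ge\frac\theta2\ln(t/d)$, and the average of $\ln(t/d)$ over $m\le d\le t$ tends to $1$. Taking $p=k-1$ gives $\Phi(L)\ge L/m+\frac12-o(1)$.

In the other direction, the terms with $p\le\sqrt k$ are $o(1)$ by (8). For larger $p$ take $\theta=m-1$ and use $\lambda_d(\theta)\le\theta\lambda_d'(\theta)$. The average of $\lambda_d'(\theta)$ over $t-p<d\le t$ is largest for $p=k-1$, so
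$$G_p\big((1+\tfrac1p)L\big)\le\frac{(1+o(1))L}{m}+\frac1{k-1}\sum_{j=1}^{k-1}\Big(\frac12\ln\frac tj+\frac1j\Big)=\frac Lm+\frac12+o(1).$$
Hence $\ln D_{\rm vol}=L/m+\frac12+o(1)$, and we solve for $m$. ∎
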